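# Personalized Dictionary Learning at the Rate of the Best Client

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized dictionary learning, $N$ clients share a global dictionary and each has a local dictionary of its own. Liang, Shi, Al Kontar and Fattahi showed that if every client runs a linearly convergent algorithm, the global dictionary can be learned at the clients' *average* rate. Their hypotheses require the average initial error to be $O(1/N)$. We give a deterministic meta-algorithm, *Personalized Matching and Search* ($\mathsf{PerMS}$), that converges at the rate of the *best* client at each level of accuracy, without knowing which client that is. Up to a factor $1+\eta$ and an additive overhead, it uses as few rounds as an optimal method that knows every client's parameters. Its final error is of the order of the median client's, and any minority of clients may behave arbitrarily after initialization. The initial accuracy it needs is independent of $N$. Lower bounds in the same model show that the rate, the order of the final error and the identifiability threshold are optimal.

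## 1 Introduction

Dictionary learning (DL) factors a data matrix as $\mathbf Y=\mathbf D\mathbf X$, where $\mathbf X$ is sparse and the columns of $\mathbf D$ are called *atoms*. When the data are spread over heterogeneous clients, some atoms are common to all clients and others are not. Liang et al. [1] call the task of recovering and separating the two kinds *personalized dictionary learning* ($\mathsf{PerDL}$).

Their method, $\mathsf{PerMA}$, treats each client's DL algorithm as a black box. Within distance $\delta_i$ of the truth, one iteration at client $i$ turns an error $e$ into at most $\rho_ie+\psi_i$. The server averages the results. The main theorem of [1] states that the error of the global dictionary satisfies

$$e_{t+1}\le\bar\rho\,e_t+\bar\psi\qquad\text{provided}\qquad 4\sum_{i=1}^N\delta_i\le\min\{\gamma,\beta\}.\tag{1}$$

Here bars denote averages over clients, and $\gamma,\beta$ measure the separation of the atoms. The authors ask whether these convergence and statistical guarantees can be improved.

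The recursion (1) is attained by affine local maps, so a better rate requires a different algorithm. A server that knew the parameters would follow the best client, and would switch clients as the error decreased. The difficulty is that the parameters are unknown. A client whose iterates settle quickly may be either very good or badly biased.

Our contributions are as follows.

- *Optimal convergence rate.* Let $T^*$ be the number of rounds an optimal, fully informed server needs. $\mathsf{PerMS}$ needs $(1+\eta)T^*$ rounds plus an additive overhead. For fixed local rates, the overhead is logarithmic in $N$ and doubly logarithmic in the accuracy (Theorem 2 and Corollary 1). As in $\mathsf{PerMA}$, each client runs one iteration per round.
- *Optimal statistical error.* The final error is of the order of the median of the clients' error floors $\psi_i/(1-\rho_i)$. Only a majority of the clients need to converge, or to start in their basins.
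- *Matching independent of $N$.* The condition on the sum of the initial errors becomes a condition on their maximum, with the sharp threshold $\beta/2$ (Theorem 1).
- *Lower bounds.* No black-box method improves on $T^*$ or on the order of the median floor, and an additive overhead is unavoidable (Theorem 3).

### 1.1 Related Works

**Dictionary learning.** Provable algorithms for a single dataset appear in [2, 3, 4]. As noted in [1], Algorithm 5 of [3] is linearly convergent in the sense used here. Personalized federated DL has since been applied to multi-site fMRI data [5]. We know of no earlier improvement of (1).

**Robust aggregation.** Bing, Jin and Zhang [6] align the clients' atoms in one-shot federated ICA and take a geometric median. Their error is governed by majority quantiles of the local errors. A median error floor is therefore not new by itself: independent runs followed by a median reach it, at the speed of the median client. We reach it at the speed of the best one. Our last aggregation step is the metric median of Nemirovski and Yudin [7]; see also [8].

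**Search with directional feedback.** Querying a weighted median and then reweighting multiplicatively goes back to Horstein [9]. Emamjomeh-Zadeh, Kempe and Singhal [10] developed this idea for graphs. We adapt it to Euclidean space, where the target need not be a candidate and the feedback is only weakly correlated with the true direction. For general warm-start algorithms, competing with $k$ starting points costs a factor of order $k$ [11]; here the cost is additive and logarithmic. Our lower bounds use the resisting-oracle technique of [7] and two-point arguments.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf A_{(j)}$ for column $j$ of $\mathbf A$, and $\|\mathbf A\|_{1,2}=\max_j\|\mathbf A_{(j)}\|$. The *signed columns* of $\mathbf A$ are the vectors $\pm\mathbf A_{(j)}$. The standard basis is $\mathbf e_1,\mathbf e_2,\dots$, and $[N]=\{1,\dots,N\}$. Logarithms are natural.

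## 2 The $\mathsf{PerDL}$ Model

We use the model of [1]. There are $N\ge2$ clients, and client $i$ holds

$$\mathbf Y_i=\mathbf D_i^*\mathbf X_i^*,\qquad \mathbf D_i^*=[\mathbf D^{g*}\ \ \mathbf D_i^{l*}].$$

The global dictionary $\mathbf D^{g*}$ has $r^g$ columns. All atoms are unit vectors in $\mathbb R^d$.

**Definition 1.** Let $d_{1,2}(\mathbf D,\mathbf D')=\min_{\mathbf\Pi}\|\mathbf D\mathbf\Pi-\mathbf D'\|_{1,2}$, where $\mathbf\Pi$ ranges over signed permutation matrices. For a minimizing $\mathbf\Pi$, let $d_{2,(j)}(\mathbf D,\mathbf D')=\|(\mathbf D\mathbf\Pi-\mathbf D')_{(j)}\|$.

**Assumption 1 (incoherence).** Distinct columns of each $\mathbf D_i^*$ have inner product at most $\mu/\sqrt d<1$ in absolute value.

Distinct signed atoms of a client are then at distance at least $\gamma:=\sqrt{2-2\mu/\sqrt d}$.

**Assumption 2 ($\beta$-identifiability).** For some $\beta\in(0,1)$, no unit vector lies within distance $\beta$ of a signed column of every $\mathbf D_i^{l*}$.

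## 3 A Meta-algorithm for $\mathsf{PerDL}$

Let $\mathcal A_i$ denote one iteration of client $i$'s DL algorithm on its own data. The server uses it only through a subroutine $\texttt{step}_i$, which maps one estimate of the global dictionary to another. A *round* consists of one call to $\texttt{step}_i$ for each $i$. The subroutines are specified in Section 3.1.

> **Algorithm 1: $\mathsf{PerMS}$.** Input: $r^g$ and integers $K\ge m\ge1$.
>
> 1. **Matching.** Collect initial dictionaries $\mathbf D_i^{(0)}$. Apply `global_matching` to obtain $\mathbf D^{g,(0)}$ and $\{\mathbf D_i^{l,(0)}\}$.
> 2. **Warm-up ($m$ rounds).** For each $i$, iterate $\texttt{step}_i$ $m$ times from $\mathbf D^{g,(0)}$ to obtain $\mathbf Z_i^{(0)}$. Let $B_{ij}$ be the closed ball with center $(\mathbf Z_i^{(0)})_{(j)}$ and radius $\frac12\|(\mathbf Z_i^{(0)}-\mathbf D^{g,(0)})_{(j)}\|$. Let $P_i$ project each column $j$ onto $B_{ij}$.
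> 3. For epochs $s=0,1,\dots$, with all clients working in parallel:
>    - **Search ($m$ rounds).** Set $\mathbf Q_i=\texttt{search}_i\big(P_i(\mathbf Z_1^{(s)}),\dots,P_i(\mathbf Z_N^{(s)})\big)$.
>    - **Run ($m+K$ rounds).** Repeat $\mathbf Q_i\leftarrow P_i(\texttt{step}_i(\mathbf Q_i))$. Call the result $\mathbf Z_i^{(s+1)}$.
>    - **Output.** Let $\mathbf D^{g,(s+1)}$ be the columnwise metric median of $\mathbf Z_1^{(s+1)},\dots,\mathbf Z_N^{(s+1)}$.

The *metric median* of $N$ points is the one among them that is the center of the smallest ball containing more than $N/2$ of the points.

**Warm-up.** Outside its basin, $\mathcal A_i$ may have spurious attractors, and the radius of the basin is unknown. The balls $B_{ij}$ give a region in which other clients' estimates can be tested safely.

**Search and run.** Each client uses its own algorithm to locate the best of the $N$ current estimates, and then continues from there. Even a slow algorithm moves roughly toward the truth, and the search needs only this direction.

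### 3.1 Matching, Local Updates and Search

> **Algorithm 2: `global_matching`.**
>
> 1. For each column $a_1$ of $\mathbf D_1^{(0)}$, let $a_i$ be the signed column of $\mathbf D_i^{(0)}$ nearest to $a_1$, for $i\ge2$.
> 2. Give the tuple $(a_1,\dots,a_N)$ the score $\min_{\|v\|\le1}\max_i\,\big(1+\|a_i\|^2-2\langle v,a_i\rangle\big)$.
> 3. Keep the $r^g$ tuples of smallest score. Their averages form $\mathbf D^{g,(0)}$. The unused columns of $\mathbf D_i^{(0)}$ form $\mathbf D_i^{l,(0)}$.

**Theorem 1 (Sharp matching).** *Suppose Assumptions 1 and 2 hold and $d_{1,2}(\mathbf D_i^{(0)},\mathbf D_i^*)\le\epsilon_i$. If $\epsilon:=\max_i\epsilon_i$ satisfies $\epsilon<\gamma/4$ and $\epsilon\le\beta/2$, then*

$$d_{1,2}(\mathbf D^{g,(0)},\mathbf D^{g*})\le\frac1N\sum_{i=1}^N\epsilon_i,\qquad d_{1,2}(\mathbf D_i^{l,(0)},\mathbf D_i^{l*})\le\epsilon_i\quad\text{for all }i.$$

*Conversely, let $d\ge4$, $\beta<\sqrt{2-\sqrt2}$ and $\epsilon>\beta/2$. Then no procedure can always tell from the initial dictionaries which columns are global, even when $\mu=0$.*

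Theorem 1 of [1] reaches the same conclusion under $4\sum_i\epsilon_i\le\min\{\gamma,\beta\}$. It matches atoms along a shortest path through the clients, and that rule does need errors of order $1/N$. To see this, let the global atom $\mathbf e_1$ be estimated by $\mathbf e_1+(-1)^i\epsilon\mathbf e_2$. Let the local atoms be known exactly, equal to $\mathbf e_3$ for $i<N$ and to $\mathbf e_4$ for $i=N$. The correct path has length $2\epsilon(N-1)$, while the path through the local atoms has length $\sqrt2$.

Client $i$ stores a local dictionary $\mathbf D_i^l$, initially $\mathbf D_i^{l,(0)}$.

> **Algorithm 3: $\texttt{step}_i(\mathbf Q)$.** Compute $\mathcal A_i([\mathbf Q\ \ \mathbf D_i^l])$. Replace each column of $[\mathbf Q\ \ \mathbf D_i^l]$ by the nearest signed column of this output. Store the new local part and return the new global part.

We describe the search for one column. All $r^g$ columns are searched simultaneously, with separate weights, and they share each call to $\texttt{step}_i$.

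> **Algorithm 4: $\texttt{search}_i(v_1,\dots,v_N)$.** Set $w_k=1/N$ for all $k$, and repeat $m$ times:
>
> 1. Let $q$ minimize $\sum_kw_k\|v_k-q\|$. Set $\xi_k=(v_k-q)/\|v_k-q\|$ when $v_k\ne q$. Choose the remaining $\xi_k$ in the unit ball so that $\sum_kw_k\xi_k=0$.
> 2. Send $q$ to $\texttt{step}_i$ and receive $y$. Set $g=(y-q)/\|y-q\|$, or $g=0$ if $y=q$.
> 3. Update $w_k\leftarrow w_k(1+\langle g,\xi_k\rangle)$.
>
> Return the query $q$ with the smallest residual $\|y-q\|$.

The choice in Step 1 is possible by the subgradient optimality condition for $q$. The point $q$ is a weighted geometric median, so it lies in the convex hull of the $v_k$. These medians and the scores in Algorithm 2 are convex problems, and we treat them as solved exactly; see [12] for fast median computation. Compared with $\mathsf{PerMA}$, the server does more computation and sends different messages to different clients. The messages have the same size.

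## 4 Theoretical Guarantees

**Definition 2** (from [1]; we also allow $\psi_i=0$). The algorithm $\mathcal A_i$ is *$(\delta_i,\rho_i,\psi_i)$-linearly convergent*, with $\delta_i>0$ and $0<\rho_i<1$, if $d_{1,2}(\mathbf D,\mathbf D_i^*)\le\delta_i$ implies

$$d_{2,(j)}(\mathcal A_i(\mathbf D),\mathbf D_i^*)\le\rho_i\,d_{2,(j)}(\mathbf D,\mathbf D_i^*)+\psi_i\quad\text{for all }j.$$

Its *floor* is $f_i=\psi_i/(1-\rho_i)$.

As in [1], the convergence theorem starts from a given split into global and local parts, such as the one Theorem 1 provides. Put $\epsilon_0=d_{1,2}(\mathbf D^{g,(0)},\mathbf D^{g*})$.

**Definition 3.** Client $i$ is *reliable* if it follows the protocol, $\mathcal A_i$ is $(\delta_i,\rho_i,\psi_i)$-linearly convergent, and

$$\max\big\{\epsilon_0,\ d_{1,2}(\mathbf D_i^{l,(0)},\mathbf D_i^{l*}),\ f_i\big\}\le\delta_i<\gamma/4.$$

The requirement $f_i\le\delta_i$ keeps the iterates in the basin. It is not stated in [1], but the induction there needs it, as well as $\bar\psi/(1-\bar\rho)\le\min_i\delta_i$. With this understood, the hypotheses of [1, Theorem 2] make every client reliable.

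Order and sign the true atoms to agree best with $\mathbf D^{g,(0)}$ and $\mathbf D_i^{l,(0)}$, and write $E_i^{(s)}=\|\mathbf Z_i^{(s)}-\mathbf D^{g*}\|_{1,2}$. For a set $\mathcal R$ of more than $N/2$ reliable clients, let $f_{\rm med}$ be the $(\lfloor N/2\rfloor+1)$-th smallest floor in $\mathcal R$.

**Theorem 2 (Convergence of $\mathsf{PerMS}$).** *Suppose Assumption 1 holds. Let $\mathcal R$ be any nonempty set of reliable clients; the other clients may return arbitrary matrices. Put $L=\max_{i\in\mathcal R}(1-\rho_i)^{-1}$ and suppose*

$$K\ge m\ge\max\{4\sqrt L\log N,\ 2L\log(4L)\}.\tag{2}$$

*Define $a_0=\epsilon_0$ and $a_{s+1}=\min_{k\in\mathcal R}\max\{\rho_k^Ka_s,\,f_k\}$. Then the following hold for all $s\ge0$ and $i\in\mathcal R$.*

*(a) Client $i$ contracts from the best estimate held by any client:*

$$E_i^{(s+1)}\le\max\Big\{\rho_i^K\min_{k\in[N]}E_k^{(s)},\ 4f_i\Big\}\le\max\{a_s/4,\ 4f_i\}.$$

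*(b) If $|\mathcal R|>N/2$, then*

$$d_{1,2}(\mathbf D^{g,(s+1)},\mathbf D^{g*})\le\max\{a_s,\ 12f_{\rm med}\}\le\min_{k\in\mathcal R}\max\{\rho_k^{Ks}\epsilon_0,\ f_k,\ 12f_{\rm med}\}.$$

*(c) If $4f_i\le\delta_i$, then $\limsup_sE_i^{(s)}\le(1+3\rho_i^m)f_i$. Moreover, every round turns the local error $e=d_{1,2}(\mathbf D_i^l,\mathbf D_i^{l*})$ into at most $\rho_ie+\psi_i$.*

The local recursion in (c) is the one in [1]. A client with $4f_i>\delta_i$ can still obtain it by iterating on a private copy of its dictionary.

To assess the rate, consider a server that knows all parameters and follows the best client in each round. Its guarantee is

$$b_0=\epsilon_0,\qquad b_{t+1}=\min\Big\{b_t,\ \min_{k\in\mathcal R}(\rho_kb_t+\psi_k)\Big\}.$$

Let $T^*(\epsilon)=\min\{t:b_t\le\epsilon\}$. When $\mathcal R=[N]$, the value $b_t$ never exceeds the bound given by (1), since a minimum is at most an average.

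**Corollary 1 (Round complexity).** *In the setting of Theorem 2(b), let $\eta\in(0,1]$ and $K=\lceil2m/\eta\rceil$. Let $0<\epsilon<\epsilon_0$ with $T^*(\epsilon)<\infty$, and put $\Lambda=\log\max\{1,\log(\epsilon_0/\epsilon)\}$. Then the output error is at most $\max\{\epsilon,12f_{\rm med}\}$, and remains so, after at most*

$$(1+\eta)\,T^*(\epsilon)+\frac{5m}{\eta}(\Lambda+4)$$

*rounds.*

We discuss four consequences.

**The best rate replaces the average rate.** Suppose all $\psi_i=0$, one client has $\rho_i=1/2$, and the others have $\rho_i=1-1/N$. The bound (1) requires order $N\log(\epsilon_0/\epsilon)$ rounds. Corollary 1 requires $O\big(\log(\epsilon_0/\epsilon)+(\Lambda+1)N\log N\big)$.

**No client parameter needs to be known.** Given a budget of $T$ rounds, take $m=\lceil T^{1/3}\rceil$ and $K=\lceil T^{2/3}\rceil$. Condition (2) then holds for all large $T$, and the final error is at most

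$$\min_{k\in\mathcal R}\max\big\{\rho_k^{\,T-O(T^{2/3})}\epsilon_0,\ f_k,\ 12f_{\rm med}\big\}.$$

**A weak minority does not raise the floor.** If a reliable majority has $\psi_i=0$, the error tends to zero. In (1), a single client with $\psi_i>0$ prevents this. Part (a) needs no majority at all.

**The averaged floor remains available.** Suppose all clients are reliable, and let $\bar f=\bar\psi/(1-\bar\rho)\le\min_i\delta_i$. Markov's inequality gives $f_{\rm med}\le2\bar\psi/(1-\max_i\rho_i)$. This is $O(\bar f)$ when the numbers $1-\rho_i$ are comparable, but otherwise $\bar f$ can be much smaller than $f_{\rm med}$.

To cover that case, add a virtual client $0$. Its step averages the results of all clients, computed with their local parts frozen at $\mathbf D_i^{l,(0)}$. This costs a second call per round and replaces $N$ by $N+1$ in (2). By the triangle inequality, the virtual client satisfies Lemma 1 of the appendix with parameters $(\min_i\delta_i,\bar\rho,\bar\psi)$, and the proof uses nothing else about a client's step. Hence

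$$E_0^{(s+1)}\le\max\{a_s/4,\ 4\bar f\},\qquad\text{where now also}\quad a_s\le\max\{\bar\rho^{Ks}\epsilon_0,\ \bar f\}.$$

If $4\bar f\le\min_i\delta_i$, its limiting error is at most $(1+3\bar\rho^m)\bar f$.

### 4.1 Optimality

A *black-box method* is a deterministic procedure that knows the initial dictionaries and accesses the data only through the $\mathcal A_i$. In each round it chooses one input for each $\mathcal A_i$, using all previous outputs. Both $\mathsf{PerMA}$ and $\mathsf{PerMS}$ are of this kind.

**Theorem 3 (Lower bounds).** *Fix a black-box method that uses $T\ge1$ rounds. Let $d\ge(N+1)T+5$ and $0<\delta<\sqrt2/4$. In each case below there is an instance satisfying Assumptions 1 and 2, with $\mu=0$ and $\epsilon_0\le\delta$, on which the method's global error is as stated.*

*(a) **Rate.** Prescribe $\epsilon_0$, a nonempty set $\mathcal R$, and parameters $(\delta,\rho_i,\psi_i)$ with $f_i\le\delta$ for $i\in\mathcal R$. The error is at least $b_T$, even if all of these are known.*

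*(b) **Floor.** Prescribe every $\rho_i$ and the multiset of floors, each at most $\delta$, but not the assignment of floors to clients. The error is at least $f_{\rm med}/2$.*

*(c) **Overhead in $L$.** Let $N\ge5$, $C\ge1$, $0<\epsilon\le\delta/\sqrt{C^2+1}$ and $T\le1/((4C^2+1)(1-\rho^2))$. The error is at least $C\epsilon$, although $N-2$ clients are $(\delta,\rho,0)$-linearly convergent and one client always returns an $\epsilon$-accurate dictionary.*

*(d) **Overhead in $N$.** Let $(5T)^{T+1}\le N/4$. The error is at least $\delta2^{-T-1}$, although a majority of the clients are $(\delta,1/\sqrt2,0)$-linearly convergent and one client always returns the truth.*

By (a), $T^*$ is exactly the optimal round complexity of an informed server. In (c) and (d), an informed server needs one round. An uninformed one needs $\Omega(L)$ and $\Omega(\log N/\log\log N)$ rounds, respectively. Thus the overhead in Corollary 1 is nearly optimal in each of $L$ and $N$ when the other is fixed.

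## 5 Conclusion and Future Directions

In the black-box model of $\mathsf{PerDL}$, collaboration gives every reliable client the speed of the best one, at an additive cost. Three questions remain open:

- We do not know whether the mixed term $\sqrt L\log N$ in (2) is necessary.
- Theorem 1 needs every initial dictionary to be accurate. Tolerating faults at that stage would require a stronger notion of identifiability.
- Our lower bounds are worst case over local algorithms. Under independence assumptions on the clients' errors, smaller floors should be possible, as in [6].

## Appendix A: Proofs

### A.1 Proof of Theorem 1

The signed columns of $\mathbf D_i^{(0)}$ correspond bijectively to the signed atoms of $\mathbf D_i^*$, each lying within $\epsilon_i$ of its atom. For a tuple $(a_1,\dots,a_N)$ formed by Algorithm 2, let $x_i$ be the signed atom corresponding to $a_i$.

Suppose $x_1$ is global. Client $i$'s estimate of $x_1$ is within $2\epsilon$ of $a_1$, and its other signed columns are at distance at least $\gamma-2\epsilon>2\epsilon$. Hence $x_i=x_1$ for all $i$. For unit $v$, the expression in the score equals $\|v-a_i\|^2$. Taking $v=x_1$ shows that the score is at most $\epsilon^2$.

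Conversely, suppose the score is at most $\epsilon^2<1$, with minimizer $v$. Then $\langle v,a_i\rangle>0$ for all $i$, so normalizing $v$ does not increase the objective. We obtain a unit vector $v$ with $\|v-x_i\|\le2\epsilon\le\beta$ for all $i$. By Assumption 2, some $x_i$ is global. It is then also a signed atom of client 1, and $\|x_i-x_1\|\le4\epsilon<\gamma$. So $x_1=x_i$ is global.

The selected tuples are therefore exactly the $r^g$ correct ones. Both error bounds follow from the triangle inequality.

For the converse statement, choose $\theta\in(0,\pi/4]$ with $\beta<2\sin(\theta/2)\le2\epsilon$, and set

$$p_i=\cos\theta\,\mathbf e_1+(-1)^i\sin\theta\,\mathbf e_2,\qquad p_i'=\cos\theta\,\mathbf e_3+(-1)^i\sin\theta\,\mathbf e_4.$$

Consider the two instances $\mathbf D_i^*=[\mathbf e_1\ \ p_i']$ and $\mathbf D_i^*=[\mathbf e_3\ \ p_i]$, in which the first column is global. In each, the local atoms span two lines at angle $2\theta\le\pi/2$. Any line makes an angle of at least $\theta$ with one of them, so Assumption 2 holds. The matrices $\frac12[\mathbf e_1+p_i\ \ \ \mathbf e_3+p_i']$ are within $\epsilon$ of both instances in $d_{1,2}$. Their first column is global in one instance and local in the other. $\square$

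### A.2 Proof of Theorem 2

Fix $i\in\mathcal R$ and drop the index from $\delta,\rho,\psi,f$. Put $\ell=1/(1-\rho)\le L$. By (2),

$$\rho^m\le e^{-m/\ell}\le\frac1{16\ell^2}.\tag{3}$$

For the column under discussion, let $x^*$ be the true atom and write $\operatorname{err}(x)=\|x-x^*\|$.

**Lemma 1 (Alignment).** *Suppose $\|[\mathbf Q\ \ \mathbf D_i^l]-\mathbf D_i^*\|_{1,2}\le\delta$. Then $\texttt{step}_i$ replaces each column $q$, global or local, by a vector $y$ with*

$$\operatorname{err}(y)\le\rho\operatorname{err}(q)+(1-\rho)f\le\delta.\tag{4}$$

*Proof.* Since $\delta<\gamma/4$, the identity is the unique optimal signed permutation for the input. By Definition 2 and $f\le\delta$, a signed permutation of the output satisfies (4) in every column. The column $y$ corresponding to $q$ is within $2\delta$ of $q$. Every other signed column is at distance at least $\gamma-2\delta>2\delta$, so Algorithm 3 selects $y$. $\square$

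By induction, Lemma 1 applies throughout the warm-up. Let $x_0$ and $x_1$ be global column $j$ before and after the warm-up. Then

$$\operatorname{err}(x_1)\le\rho^m\operatorname{err}(x_0)+(1-\rho^m)f.\tag{5}$$

**Lemma 2 (Safe balls).** *Every $z\in B_{ij}$ satisfies $\operatorname{err}(z)\le\max\{\operatorname{err}(x_0),4f\}$. If $\operatorname{err}(x_0)\ge4f$, then $x^*\in B_{ij}$.*

*Proof.* Let $h=\max\{\operatorname{err}(x_0),4f\}$. By (3) and (5), $\operatorname{err}(x_1)\le(\frac14+\frac34\rho^m)h\le h/3$. The radius $\frac12\|x_0-x_1\|$ is therefore at most $2h/3$, which gives $\operatorname{err}(z)\le h$. If $h=\operatorname{err}(x_0)$, the radius is at least $\frac12(h-h/3)=h/3\ge\operatorname{err}(x_1)$. $\square$

**Lemma 3 (Search).** *Suppose (4) holds for every query of Algorithm 4. Let $h=\max\{f,\min_k\operatorname{err}(v_k)\}$. Then the returned point $\hat q$ satisfies $\operatorname{err}(\hat q)\le f+7\ell^{3/2}h$.*

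*Proof.* The weights stay nonnegative because $|\langle g,\xi_k\rangle|\le1$. Their sum stays equal to $1$ because $\sum_kw_k\xi_k=0$. Let $v_k$ be a candidate of smallest error.

Consider a query with $R:=\operatorname{err}(q)>3\sqrt\ell\,h$. Then $f\le R/2$, so (4) gives $\operatorname{err}(y)\le\rho'R$ with $\rho'=1-1/(2\ell)$. In particular, $r:=\|y-q\|>0$. Expanding $\|q+rg-x^*\|^2\le\rho'^2R^2$ gives

$$\langle g,x^*-q\rangle\ge\frac{r^2+(1-\rho'^2)R^2}{2r}\ge R\sqrt{1-\rho'^2}\ge R\sqrt{\frac3{4\ell}}\ge\frac{5R}{6\sqrt\ell}.$$

Since $\operatorname{err}(v_k)\le R/(3\sqrt\ell)$, we have $\langle g,v_k-q\rangle\ge R/(2\sqrt\ell)$ and $0<\|v_k-q\|\le4R/3$. Hence $\langle g,\xi_k\rangle\ge3/(8\sqrt\ell)$. By $\log(1+x)\ge x/(1+x)$, this query increases $\log w_k$ by at least $3/(11\sqrt\ell)>1/(4\sqrt\ell)$.

If all $m\ge4\sqrt\ell\log N$ queries were of this kind, $w_k$ would exceed $1$. So some query has $\operatorname{err}(q)\le3\sqrt\ell\,h$. Its residual is at most $2\operatorname{err}(q)+f\le7\sqrt\ell\,h$.

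On the other hand, (4) shows that every query satisfies

$$\|y-q\|\ge\operatorname{err}(q)-\operatorname{err}(y)\ge\frac{\operatorname{err}(q)-f}{\ell}.$$

Applying this to the query of smallest residual proves the lemma. $\square$

**Part (a).** Column $j$ of $\mathbf Z_i^{(s+1)}$ lies in $B_{ij}$. If $4f>\delta$, every column has $\operatorname{err}(x_0)<4f$, and Lemma 2 gives $E_i^{(s+1)}\le4f$.

Now suppose $4f\le\delta$. By Lemma 2, each $B_{ij}$ lies within $\delta$ of its true atom. After the warm-up, every query column lies in its ball, because the ball is convex and contains all the projected candidates. By induction over the rounds, the local columns also stay within $\delta$ of their atoms, and Lemma 1 applies to every call. This holds whatever the other clients return.

A column with $\operatorname{err}(x_0)\le4f$ again has error at most $4f$. For any other column, $x^*\in B_{ij}$, so projection onto $B_{ij}$ never increases the error. Let $\zeta$ be the smallest error of this column among $\mathbf Z_1^{(s)},\dots,\mathbf Z_N^{(s)}$. Apply Lemma 3, then (4) for $m+K$ steps, and then (3). The error at the end of the epoch is at most

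$$f+7\ell^{3/2}\rho^{m+K}\max\{f,\zeta\}\le f+\tfrac12\rho^K\max\{f,\zeta\}\le\max\{2f,\ \rho^K\zeta\}.\tag{6}$$

Since $\zeta\le u_s:=\min_kE_k^{(s)}$, the first inequality in (a) follows.

Let $f_{\min}=\min_{k\in\mathcal R}f_k$. We claim that $u_s\le4\max\{a_s,f_{\min}\}$. For $s=0$, this follows from (5). If it holds for $s$, and $k$ attains the minimum defining $a_{s+1}$, then

$$u_{s+1}\le\max\{\rho_k^Ku_s,\ 4f_k\}\le4\max\{a_{s+1},\ f_{\min}\}.$$

The claim and $\rho_i^K\le1/16$ give the second inequality in (a).

**Part (b).** Fix a column. By (a), more than $N/2$ of its estimates lie within $h=\max\{a_s/4,4f_{\rm med}\}$ of $x^*$. A ball of radius $2h$ around any one of them contains them all. The ball around the metric median thus has radius at most $2h$. It contains one of these estimates, since two majorities intersect. The median's error is therefore at most $3h\le\max\{a_s,12f_{\rm med}\}$. Finally, induction gives $a_s\le\max\{\rho_k^{Ks}\epsilon_0,f_k\}$ for each $k\in\mathcal R$.

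**Part (c).** We showed that Lemma 1 applies to every call when $4f\le\delta$. This gives the local recursion.

Consider a global column with $\operatorname{err}(x_0)>4f$. In (6), $\zeta$ is at most the client's own previous error. The limit superior $\lambda\le\delta$ of the error therefore satisfies $\lambda\le f+\frac12\rho^K\max\{f,\lambda\}$, which gives $\lambda\le(1+\rho^K)f$.

If instead $\operatorname{err}(x_0)\le4f$, then (5) gives $\operatorname{err}(x_1)\le(1+3\rho^m)f$. The projection of a point onto $B_{ij}$ is a convex combination of that point and $x_1$. A run starts with error at most $4f$, so by induction its error after $n$ steps is at most $(1+3\rho^{\min\{n,m\}})f$. Taking $n=m+K$ completes the proof. $\square$

### A.3 Proof of Corollary 1

Write $T^*=T^*(\epsilon)$. Each value $\rho_kb+\psi_k$ is a convex combination of $b$ and $f_k$. Since $T^*$ is finite, it follows that $f_{\min}\le\epsilon$. For $u>\epsilon$, define the best available speed

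$$\sigma(u)=\max\{\log(1/\rho_k):k\in\mathcal R,\ f_k<u\},$$

which is nondecreasing in $u$. We compare both recursions with

$$I=\int_\epsilon^{\epsilon_0}\frac{du}{u\,\sigma(u)}.$$

For $t<T^*$ we have $b_{t+1}<b_t$. The client $k$ attaining $b_{t+1}$ satisfies $f_k<b_{t+1}$ and $b_{t+1}\ge\rho_kb_t$. The part of the integral between $\max\{b_{t+1},\epsilon\}$ and $b_t$ is thus at most $1$. Hence $I\le T^*$.

Next, suppose $a_0,\dots,a_S>\epsilon$ with $S\ge1$. These numbers strictly decrease, because $f_{\min}\le\epsilon$. Put $\sigma_s=\sigma(a_s)$. For $s\ge1$, the client $k$ attaining $\sigma_s$ satisfies $f_k<a_s\le\max\{\rho_k^Ka_{s-1},f_k\}$. Therefore

$$\log(a_{s-1}/a_s)\ge K\sigma_s.\tag{7}$$

Using the monotonicity of $\sigma$ and the inequality $x\ge1+\log x$, we get

$$I\ge\sum_{s=2}^S\frac{\log(a_{s-1}/a_s)}{\sigma_{s-1}}\ge K\sum_{s=2}^S\frac{\sigma_s}{\sigma_{s-1}}\ge K\Big(S-1-\log\frac{\sigma_1}{\sigma_S}\Big).$$

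By (7), $K\sigma_1\le\log(\epsilon_0/\epsilon)$. By (2), $K\sigma_S\ge K/L\ge1$. Thus $S\le T^*/K+\Lambda+1$.

The first index $s$ with $a_s\le\epsilon$ is consequently at most $T^*/K+\Lambda+2$, and all later terms are also at most $\epsilon$. Theorem 2(b) gives the required accuracy after one further epoch. The number of rounds is at most

$$m+(K+2m)\big(T^*/K+\Lambda+3\big).$$

The result follows from $2m/K\le\eta$ and $K+2m\le5m/\eta$. $\square$

### A.4 Proof of Theorem 3

All instances have one global atom $x^*\perp\mathbf e_1,\mathbf e_2$ and one local atom per client. The local atom is $\mathbf e_1$ for client 1 and $\mathbf e_2$ for the others, and it is initialized exactly. Thus $\mu=0$, and Assumption 2 holds for every $\beta<\sqrt{2-\sqrt2}$. The initial global atom is a vector $c_0$ within $\delta$ of $x^*$. Except in (b), we take $c_0=\sqrt{1-\epsilon_0^2}\,\mathbf e_3$.

Given an input, client $i$ extracts the signed column $q$ nearest to $c_0$, which we call the query. It returns a vector $A_i(q)$ together with its true local atom. For inputs in the basin, $q$ is the column aligned with $x^*$, since $2\delta<\sqrt2-2\delta$. For parameters with $f_i\le\delta$, linear convergence therefore follows from

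$$\|A_i(q)-x^*\|\le\rho_i\|q-x^*\|+\psi_i.\tag{8}$$

When answers are constructed adaptively, a client answers a repeated query as it did before, and we set $A_i(q)=x^*$ at all points never queried. Any two possible values of $x^*$ are within $2\delta<1$ of each other, so a sign change does not bring them closer.

**(a)** In round $t$, choose a unit vector $z_t$ orthogonal to $\mathbf e_1,\mathbf e_2,\mathbf e_3$, to the earlier $z_s$, and to all queries of rounds $1,\dots,t$. Answer each new query with

$$c_t=c_{t-1}+\sqrt{b_{t-1}^2-b_t^2}\;z_t.$$

At the end, choose $z_{T+1}$ in the same way and also orthogonal to the method's output. Set $x^*=c_T+b_Tz_{T+1}$.

This is a unit vector with $\|c_t-x^*\|=b_t$. A query in round $t$ is orthogonal to $z_t,\dots,z_{T+1}$, so its error is at least $b_{t-1}$. Since $b_t\le\rho_ib_{t-1}+\psi_i$, inequality (8) holds for all $i\in\mathcal R$. The output has error at least $b_T$ with either sign.

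**(b)** Choose unit vectors $p,p'\perp\mathbf e_1,\mathbf e_2$ at distance $f_{\rm med}$, and let $c_0=p$. Put $p_i=p$ for $i\le\lfloor N/2\rfloor$ and $p_i=p'$ otherwise. Let $A_i(q)=\rho_iq+(1-\rho_i)p_i$. Then (8) holds whenever $f_i\ge\|p_i-x^*\|$.

For either choice $x^*\in\{p,p'\}$, at least $\lfloor N/2\rfloor$ clients have $p_i=x^*$. Assign the $\lfloor N/2\rfloor$ smallest floors to such clients. The remaining floors are at least $f_{\rm med}$, so both choices are valid instances. They produce identical answers, so the error is at least $f_{\rm med}/2$ on one of them.

**(c)** Let $\epsilon_0=\epsilon\sqrt{C^2+1}$. Choose $z_t$ as in (a), and also orthogonal to $\mathbf e_4$. Put

$$c_t=c_{t-1}+\frac{\epsilon}{\sqrt T}\,z_t,\qquad x_\pm^*=c_T\pm C\epsilon\,\mathbf e_4.$$

Both $x_\pm^*$ are unit vectors. Clients 1 and 2 always return $c_0+C\epsilon\mathbf e_4$ and $c_0-C\epsilon\mathbf e_4$, respectively. For either sign, one of them has error $\epsilon$.

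The other clients answer a new query $q$ in round $t$ with $c_t+\alpha\mathbf e_4$, where $\alpha$ is the projection of $\langle q,\mathbf e_4\rangle$ onto $[-C\epsilon,C\epsilon]$. For either sign, let

$$h^2=(\alpha\mp C\epsilon)^2+(T-t+1)\epsilon^2/T.$$

Then $\|q-x_\pm^*\|^2\ge h^2$, and the answer has squared error $h^2-\epsilon^2/T$. Since $h^2\le(4C^2+1)\epsilon^2$, the assumption on $T$ gives $h^2-\epsilon^2/T\le\rho^2h^2$. So (8) holds with $\psi_i=0$ for both signs. The two targets are $2C\epsilon$ apart, so the error is at least $C\epsilon$ for one of them.

**(d)** Let $\epsilon_0=\delta$. Put $h_t=\delta2^{-t}$ for $0\le t\le T$, and $h_{T+1}=0$. Take a complete $5T$-ary tree of depth $T+1$ and place its root at $c_0$. Place each node of depth $t$ at its parent plus $\sqrt{h_{t-1}^2-h_t^2}$ times a new standard basis vector. There are at most $N/2$ such nodes, so the dimension suffices.

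The leaves are unit vectors. A node of depth $t$ is at distance $h_t$ from every leaf below it. Leaves below different children of a node of depth $t-1$ are at distance $\sqrt2\,h_{t-1}$.

Assign to each leaf one client that always returns that leaf. Call the remaining clients *ordinary*; there are at least $3N/4$ of them.

Start at the root. In round $t$, call a query *close* to a child of the current node if it is at distance less than $h_{t-1}/\sqrt2$ from some leaf below that child. Each query is close to at most one child. Hence there is a child to which at most $N/(5T)$ of the ordinary clients' queries are close. Mark those clients, move to that child, and answer all new queries to ordinary clients with its position.

At most $N/5$ clients are ever marked, so more than $N/2$ ordinary clients remain unmarked. Let $x^*$ be any leaf below the final node. In round $t$, a new query to an unmarked client has error at least $h_{t-1}/\sqrt2$, and its answer has error $h_{t-1}/2$. These clients therefore satisfy (8) with $\rho_i=1/\sqrt2$ and $\psi_i=0$. The client assigned to $x^*$ always returns the truth.

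Two of the remaining leaves are $\sqrt2\,h_T$ apart. For one of them, the error is at least $h_T/\sqrt2\ge\delta2^{-T-1}$. $\square$
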